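\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\numberwithin{equation}{section}

\begin{document}
\title{Local asymptotic normality for quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kahn and Gu\c t\u a proved that $n$ copies of a finite dimensional state, known to within $n^{-1/2}$, can be exchanged for a Gaussian state. We prove the corresponding theorem for $n$ uses of a quantum channel, probed by an arbitrary entangled and adaptive strategy. The limit is a family of Gaussian shift models, indexed by the input density matrix, from which the experimenter draws sequentially under a unit budget. Their covariance is the conditional covariance of the output given the reference system. We construct the conversions in both directions. In particular, a bounded number of Gaussian systems can imitate all $n$ uses against every strategy.

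The theorem covers every differentiable family through a channel with invertible Choi matrix, as well as amplitude damping and erasure. It identifies the limiting optimal risk of every bounded local decision problem. It also shows that a bounded number of parallel rounds with classical feedback can replace any adaptive protocol.
\end{abstract}

\tableofcontents

\section{Introduction}

Local asymptotic normality (LAN) reduces large sample statistics to the study of Gaussian shifts \cite{LeCam}. Its strong quantum form was established for qubits in \cite{GK} and for $d$-level systems by Kahn and Gu\c t\u a \cite{KG}. There are channels, independent of $\theta$, which convert $\rho_{\theta/\sqrt n}^{\otimes n}$ into a displaced Gaussian state and back with vanishing error. Later work treats pure states in infinite dimension \cite{BGN}, low rank states \cite{LN}, unitary models with degenerate spectrum \cite{YT}, and outputs of quantum Markov chains \cite{GKG}. In all these results the statistician is handed a state.

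In metrology and process tomography the unknown object is a channel. The experimenter chooses its inputs, may entangle them, and may feed earlier outputs coherently into later inputs. Here the asymptotic theory has concentrated on Fisher information and quadratic risk. For one parameter, bounds obtained by optimising over Kraus representations \cite{FI,DKG} are attainable \cite{ZJ}, and adaptivity does not improve them \cite{KGAD}. Simulation of a channel to first order in the parameter was studied in \cite{Mat}. For several parameters see \cite{AD} and the recent papers \cite{HO,Hay}. Limit experiments for adaptive sampling are known in classical statistics \cite{HP,Adu}. To our knowledge, no limit experiment was known for the adaptive use of a quantum channel. We construct one in this paper.

A qubit example shows what such a theorem says. Fix $0<\gamma<\pi/2$. Let $\N_\vartheta$, $\vartheta\in\mathbb R^2$, be amplitude damping with unknown strength and phase, with Kraus operators
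\begin{equation}\label{damp}
K_1=\ket0\bra0+e^{i\vartheta_2}\cos(\gamma+\vartheta_1)\ket1\bra1,
\qquad K_2=\sin(\gamma+\vartheta_1)\ket0\bra1 .
\end{equation}

\begin{thm}\label{qubit}
Put $\alpha(\theta)=\theta_1-i\theta_2\cot\gamma$. The following conversions can be performed without knowing $\theta$, with trace norm error tending to zero uniformly over any fixed bounded set of $\theta$.
\begin{enumerate}
\item From $n$ parallel uses of $\N_{\theta/\sqrt n}$, prepare the one-mode coherent state $\ket{\alpha(\theta)}$.
\item From one copy of $\ket{\alpha(\theta)}$, imitate $n$ successive uses of $\N_{\theta/\sqrt n}$, uniformly over all adaptive strategies which call the channel.
\end{enumerate}
\end{thm}

Thus $n$ uses of this noisy channel can be stored in one pure state of an oscillator and retrieved later. For instance, the least error probability of an adaptive test between equally likely $\theta$ and $\theta'$ converges to
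\[
\tfrac12\Big(1-\sqrt{1-e^{-|\alpha(\theta)-\alpha(\theta')|^2}}\Big).
\]

For a general channel, different inputs give incomparable information. The limit then contains one Gaussian model for each input density matrix, and the experimenter decides as the experiment proceeds how much to spend on each. Theorem \ref{main}, our main result, shows that this choice is all that remains of the freedom of a quantum strategy. Its proof rests on four observations.
\begin{itemize}
\item Each Gaussian model can be collected in a pointer which controls both a small change of the probe and a small rotation of the output.
\item Each Gaussian model is a coherent state whose displacement is known only modulo changes of Kraus representation. Such changes do not affect the channel, so they may be chosen at random.
\item A coherent state can serve as a reservoir which drives successive uses of the Stinespring isometry. Its depletion depends on the unknown inputs, but can be read from the simulated environment without disturbing the user.
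\item The reservoir must be chosen before the inputs arrive. On a randomly chosen time scale, however, the average input in a block is usually close to that in the preceding block, whatever the strategy.
\end{itemize}
Several ingredients have earlier sources. The use of the Kraus freedom comes from \cite{FI,DKG}, and randomising it is in the spirit of random purification \cite{TWZ,Zhou}. The reservoir is modelled on the release of a pulse from a cavity with variable coupling \cite{KM}. Prediction on a random scale is due to Drucker \cite{Dru}; see also \cite{QV}.

Section \ref{s2} defines the objects being compared, and Section \ref{s3} states the theorem and its consequences. Section \ref{s4} constructs the two conversions. Section \ref{s5} reduces their analysis to lemmas, which are proved in Section \ref{s6}.

\section{Statistical experiments, strategies and designs}\label{s2}

\subsection{Comparing experiments}

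Throughout, $\Theta$ is a fixed closed ball centred at $0$ in $\mathbb R^p$. An \emph{experiment} is a family of normal states indexed by $\Theta$. The \emph{Le Cam distance} $\Delta$ between two experiments is the infimum of those $\epsilon$ for which each can be mapped by a channel to within $\epsilon$ of the other, in norm and uniformly in $\theta$. For a loss with values in $[0,1]$, their optimal risks differ by at most $\Delta$ \cite{KG}.

Let $A$ and $B$ be finite dimensional input and output spaces, and let $d=\dim A$. A \emph{strategy} $\mathsf P$ with $n$ uses prepares a state of $A$ and a memory, and sends $A$ through the unknown channel $\N$. It then applies a channel to the output and the memory, producing the next input, and so on. A last channel produces its final state $\mathsf P[\N]$. The memory may be any separable Hilbert space. The strategy is \emph{parallel} if it prepares all inputs at the start and applies $\N^{\otimes n}$.

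A \emph{weight} is a positive definite matrix $\Sigma$ on $A$. Suppose that an experiment $\{\phi_\Sigma^\theta\}$ is given for each weight. A \emph{draw} with weight $\Sigma$ delivers a fresh system in the state $\phi_\Sigma^\theta$ and costs $\Tr\Sigma$.

\begin{defin}
A \emph{design} alternates operations on a quantum memory with a bounded number of draws. The weight of each draw is determined by the earlier measurement outcomes, which take finitely many values. The design has \emph{budget} $\lambda$ if its total cost never exceeds $\lambda$.

A \emph{simulator} $S$ is a design which also accepts $n$ systems $A$ in succession, and returns a system $B$ for each before accepting the next. We write $\mathsf P[S^\theta]$ for the final state of a strategy whose calls are answered by $S$.
\end{defin}

No operation in a strategy, design or simulator may depend on $\theta$. A strategy connected to a simulator is itself a design.

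\subsection{Gaussian states}

Inner products are linear in the second argument. On the Fock space $\mathcal F(\mathcal K)$ over a finite dimensional Hilbert space $\mathcal K$, put $W(x)=\exp i(\mathbf a(x)+\mathbf a^*(x))$. The normalised coherent vectors $\ket z$ satisfy
\begin{gather}
W(x)\ket z=e^{i\re\langle x,z\rangle}\ket{z+ix},\qquad
\bra zW(x)\ket z=e^{2i\re\langle x,z\rangle-|x|^2/2},\label{coh}\\
\big\|\,\ket z\bra z-\ket{z'}\bra{z'}\,\big\|_1\le2|z-z'|.\label{lip}
\end{gather}

A \emph{Weyl system} for an antisymmetric form $s$ on a finite dimensional real space is a strongly continuous family of unitaries with $W(x)W(x')=e^{-is(x,x')}W(x+x')$. On Fock space, $s=\im\langle\cdot,\cdot\rangle$. The standard Weyl system for $s$ generates the algebra
\[
L^\infty(\mathbb R^{m})\otimes\mathcal B(L^2(\mathbb R^{l})),\qquad m=\dim\ker s,\quad 2l=\operatorname{rank}s .
\]
We use three standard facts; see \cite{Petz} for the first two and \cite{DA} for the third.
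\begin{itemize}
\item[(F1)] If the restriction of a Weyl system to $\ker s$ has absolutely continuous spectrum, then the system is the image of the standard one under a normal representation of this algebra. This follows from the Stone--von Neumann theorem. No spectral condition is needed if $\ker s=0$.
\item[(F2)] If a positive quadratic form $b$ satisfies $s(x,x')^2\le b(x)b(x')$, then some Weyl system for $s$ has a vector state with characteristic function $e^{-b(x)/2}$.
\item[(F3)] Density operators which converge weakly to a density operator converge in trace norm.
\end{itemize}

\section{Local asymptotic normality for channels}\label{s3}

\subsection{The channel model}

Let $\N_\vartheta(\rho)=\sum_aK_a(\vartheta)\rho K_a(\vartheta)^*$ be channels from $A$ to $B$, defined for $\vartheta$ near $0\in\mathbb R^p$. Write $K_a=K_a(0)$, and let $\mathcal S=\operatorname{span}\{K_a^*K_b\}$ be the \emph{Kraus span}. We make two assumptions.
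\begin{itemize}
\item[(A1)] The $K_a(\vartheta)$ are differentiable at $0$, and the $K_a$ are linearly independent.
\item[(A2)] $K_a(\vartheta)^*K_b(\vartheta')\in\mathcal S$ for all $a,b,\vartheta,\vartheta'$.
\end{itemize}
Assumption (A2) is automatic when $\mathcal S$ is the full matrix algebra. Both assumptions therefore hold for every differentiable family whose Choi matrix is invertible at $0$: take the columns of its square root as Kraus operators. This includes full process tomography at any interior point. They also hold for \eqref{damp}, for differentiable unitary families followed by erasure with probability in $(0,1)$, and for qubit phase estimation under dephasing about the same axis.

\subsection{The Gaussian limit}

Let $R$ be a reference copy of $A$. We identify vectors of $A\otimes R$ with operators on $A$, so that a weight $\Sigma$ has the purification $\Sigma^{1/2}$. Define positive operators on $B\otimes R$ by
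\[
\rho_\vartheta=(\N_\vartheta\otimes\mathrm{id})\big(\ket{\Sigma^{1/2}}\bra{\Sigma^{1/2}}\big),\qquad
\rho=\rho_0,
\]
and let $\dot\rho(\theta)$ be the derivative at $0$ in the direction $\theta$. The marginal $\rho_R=\Tr_B\rho$ is invertible. For selfadjoint $L,L'$ on $B\otimes R$, put
\begin{equation}\label{cov}
Y_L=\one_B\otimes\Tr_B(L\rho)\rho_R^{-1},\qquad
C_\Sigma(L,L')=\Tr\big[\rho\,(L-Y_L)^*(L'-Y_{L'})\big].
\end{equation}
The operator $Y_L$ is the least squares prediction of $L$ from the reference. It need not be selfadjoint. Thus $C_\Sigma$ is a conditional covariance.

\begin{defin}\label{limit}
Let $\mathcal X_\Sigma$ be the real space of selfadjoint $L$, modulo those with $C_\Sigma(L,L)=0$. Let $\mathcal M_\Sigma$ be the algebra of the standard Weyl system for $\im C_\Sigma$ on $\mathcal X_\Sigma$. The \emph{Gaussian model of weight} $\Sigma$ consists of the states on $\mathcal M_\Sigma$ given by
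\[
\phi_\Sigma^\theta(W(L))=\exp\Big(i\Tr[L\dot\rho(\theta)]-\tfrac12C_\Sigma(L,L)\Big).
\]
\end{defin}

Lemma \ref{fock} shows that these are well defined normal states. From now on all draws are from these models. If $d=1$ and $\Sigma=1$, the channel prepares a state, $Y_L$ is the mean of $L$, and we recover the coordinate-free limit of \cite{KG}.

\subsection{The main theorem}

\begin{thm}\label{main}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[\textup{(a)}] For every weight $\Sigma$ there are parallel strategies $T_{n,\Sigma}$ with $\lfloor n\Tr\Sigma\rfloor$ uses such that
\[
\lim_{n\to\infty}\sup_{\theta\in\Theta}\big\|T_{n,\Sigma}[\N_{\theta/\sqrt n}]-\phi_\Sigma^\theta\big\|=0 .
\]
\item[\textup{(b)}] For every $\epsilon>0$ there are integers $k,n_0$ and a finite set $\mathcal W$ of weights with the following property. For $n\ge n_0$ there is a simulator $S_n$ of budget one, making at most $k$ draws with weights in $\mathcal W$, such that
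\[
\sup_{\mathsf P}\sup_{\theta\in\Theta}\big\|\mathsf P[S_n^\theta]-\mathsf P[\N_{\theta/\sqrt n}]\big\|_1\le\epsilon .
\]
The first supremum is over all strategies with $n$ uses.
\item[\textup{(c)}] If all inputs are available at the start, one draw suffices. For every $\epsilon>0$ and all large $n$, the channel $\N_{\theta/\sqrt n}^{\otimes n}$ is within $\epsilon$ in diamond norm, uniformly on $\Theta$, of a procedure of the following form. An instrument on $A^{\otimes n}$ selects a weight of trace one, a single draw is made, and a channel produces the outputs.
\end{itemize}
\end{thm}

Unlike the theorem for states in \cite{KG}, this statement concerns a fixed ball and gives no rate in $n$. The proof gives $\log k=O(\epsilon^{-4}\log(1/\epsilon))$.

\begin{remark}
Assumption (A2) cannot be omitted, even when the first derivative of the channel vanishes. For conjugation by $e^{i\vartheta^2H}$, every model $\phi_\Sigma^\theta$ is independent of $\theta$. Yet $n$ consecutive uses at $\vartheta=\theta/\sqrt n$ implement $e^{i\theta^2H}$.
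\end{remark}

\subsection{Statistical consequences}

Let $\mathfrak Q_n$ be the class of experiments $\{\mathsf P[\N_{\theta/\sqrt n}]:\theta\in\Theta\}$ produced by strategies with $n$ uses. Let $\mathfrak R$ be the class produced by designs of budget one.

\begin{cor}\label{cons}
\begin{itemize}
\item[\textup{(i)}] The Hausdorff distance between $\mathfrak Q_n$ and $\mathfrak R$, with respect to $\Delta$, tends to zero. Hence the optimal Bayes and minimax risks over all strategies converge to those over Gaussian designs, uniformly over decision problems with loss in $[0,1]$.
\item[\textup{(ii)}] For every $\epsilon>0$ there is $k$ such that, for large $n$, any strategy with $n$ uses can be reproduced within $\epsilon$ by at most $k$ parallel rounds with at most $n$ uses in total. Each round has a freshly prepared probe, which depends on the past only through a classical choice.
\item[\textup{(iii)}] For all $\theta,\theta'$,
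\[
\lim_{n\to\infty}\big\|\N_{\theta/\sqrt n}^{\otimes n}-\N_{\theta'/\sqrt n}^{\otimes n}\big\|_\diamond
=\sup_{\Sigma>0,\ \Tr\Sigma=1}\big\|\phi_\Sigma^\theta-\phi_\Sigma^{\theta'}\big\|.
\]
\end{itemize}
\end{cor}

\begin{proof}
Take $k,\mathcal W,n_0$ from (b). Let $\mathfrak R_\epsilon\subset\mathfrak R$ come from the designs with at most $k$ draws from $\mathcal W$. For $n\ge n_0$, every member of $\mathfrak Q_n$ is within $\epsilon$ of $\mathfrak R_\epsilon$.

In such a design, replace each draw by the strategy of (a). This takes at most $n$ uses. Since $k$ and $\mathcal W$ are fixed, the total error is at most $\epsilon$ for all $n\ge n_1$, where $n_1$ does not depend on the design. This proves (ii), with $2\epsilon$ in place of $\epsilon$.

The same replacement puts any given member of $\mathfrak R$ within $\epsilon$ of $\mathfrak Q_N$ for some $N\ge n_0$. It is therefore within $2\epsilon$ of $\mathfrak R_\epsilon$, and within $3\epsilon$ of $\mathfrak Q_n$ for every $n\ge n_1$. This proves (i). In (iii), the lower bound follows from (a), and the upper bound from (c) and contractivity of the norm.
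\end{proof}

\section{Construction of the two conversions}\label{s4}

\subsection{The limit in terms of coherent states}

Let $V_\vartheta=\sum_aK_a(\vartheta)\otimes e_a:A\to B\otimes E$ be the Stinespring isometry, and put $V=V_0$. Operators on $E$ are extended by the identity. Then $\mathcal S=\{V^*gV:g\in\mathcal B(E)\}$. Define
\[
\mathfrak h=\{h=h^*\in\mathcal B(E):V^*hV=0\}.
\]
Multiplying $V_\vartheta$ by a unitary on $E$ does not change the channel. The first lemma makes a convenient choice of this unitary, leaving $h\in\mathfrak h$ free.

\begin{lem}\label{gauge}
There are selfadjoint operators $k_\theta$ on $E$, linear in $\theta$, such that $Z_\theta=\dot V(\theta)+ik_\theta V$ satisfies $V^*Z_\theta=0$. Let $\mathcal D$ be the complex span of all $Z_\theta$ and all $hV$ with $h\in\mathfrak h$. Then $V^*D=0$ and $D^*D'\in\mathcal S$ for $D,D'\in\mathcal D$.

Moreover, there are unitaries $u_{n,\theta,h}=\one+O(n^{-1/2})$ on $E$ such that $V_{n,\theta,h}=u_{n,\theta,h}V_{\theta/\sqrt n}$ satisfies, with $Z=Z_\theta+ihV$,
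\begin{equation}\label{exp}
V_{n,\theta,h}=V+\frac Z{\sqrt n}+o(n^{-1/2}),\qquad
V^*V_{n,\theta,h}=\one-\frac{Z^*Z}{2n}+o(n^{-1}).
\end{equation}
The estimates are uniform for bounded $\theta$ and bounded $h\in\mathfrak h$.
\end{lem}

Identify $B\otimes E\otimes R$ with the operators from $A$ to $B\otimes E$, with the Hilbert--Schmidt inner product. Put
\[
\Omega=V\Sigma^{1/2},\qquad \mathcal K=\{x:V^*x=0\},\qquad
\mathcal Z_\Sigma=\{ih\Omega:h\in\mathfrak h\}\subset\mathcal K .
\]

\begin{lem}\label{fock}
The map $L\mapsto(\one-VV^*)L\Omega$ carries $C_\Sigma$ to the inner product of $\mathcal K$. It identifies $\mathcal X_\Sigma$ with the orthogonal complement of $\mathcal Z_\Sigma$ in $\mathcal K$ with respect to $\re\langle\cdot,\cdot\rangle$. The state $\phi_\Sigma^\theta$ is the restriction of the coherent state $\ket{Z_\theta\Sigma^{1/2}}$ to the algebra generated by $\{W(x):x\in\mathcal X_\Sigma\}$.
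\end{lem}

Multiplying $\Sigma$ by a positive scalar does not change $\mathcal Z_\Sigma$. Consequently
\begin{equation}\label{scale}
\phi_{\lambda\Sigma}^\theta=\phi_\Sigma^{\sqrt\lambda\,\theta}\qquad(\lambda>0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{qubit} from Theorem \ref{main}]
For \eqref{damp}, the four products $K_a^*K_b$ are linearly independent. Hence $\mathcal S$ is the full algebra, $\mathfrak h=0$ and $\mathcal X_\Sigma=\mathcal K$. With $k_\theta=-\theta_2\cot^2\gamma\,\ket{e_2}\bra{e_2}$ we get
\[
Z_\theta=\alpha(\theta)\ket f\bra1,\qquad f=-\sin\gamma\,\ket1\otimes e_1+\cos\gamma\,\ket0\otimes e_2 .
\]
Apart from vacuum modes, a draw is therefore the coherent state $\ket{\alpha(\theta)\sqrt{\bra1\Sigma\ket1}}$. Part 1 follows from (a), letting a weight of trace one tend slowly to $\ket1\bra1$. All draws of a design of budget one can be split off a single copy of $\ket{\alpha(\theta)}$ by beam splitters, as they are requested. So part 2 follows from (b), letting $\epsilon$ tend slowly to zero.
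\end{proof}

\begin{remark}
For $p=1$, Lemma \ref{fock} shows that the largest Fisher information of a field observable in the model of weight $\Sigma$ is $4\min_{h\in\mathfrak h}\|(Z_1+ihV)\Sigma^{1/2}\|_2^2$. By the minimax theorem, its supremum over $\Tr\Sigma=1$ is $4\min_h\|Z_1+ihV\|^2$. This is the known Fisher information per use, for parallel and adaptive strategies alike \cite{FI,ZJ,KGAD}.
\end{remark}

The two kinds of strategy nevertheless have different limits, even for one parameter.

\begin{ex}
Let the channel measure a setting $i\in\{1,2\}$ and return $i$ together with a state. For $i=1$ the state is $\cos\vartheta\ket0+\sin\vartheta\ket1$. For $i=2$ it is a coin with probabilities $(1\pm\sqrt6\,\vartheta)/2$. Assumptions (A1) and (A2) hold, with $\mathcal S$ the diagonal matrices. By Lemma \ref{fock}, a weight with diagonal $(s,1-s)$ gives
\[
\ket{\sqrt s\,\theta}\bra{\sqrt s\,\theta}\otimes N\big(\sqrt{6(1-s)}\,\theta,1\big),
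\]
up to a factor independent of $\theta$. For two parameters at distance one, the fidelity $\|\sqrt\rho\sqrt{\rho'}\|_1$ is $e^{-3/4+s/4}$ and the affinity $\Tr\sqrt\rho\sqrt{\rho'}$ is $e^{-3/4-s/4}$. Both quantities are uniformly continuous in trace norm and cannot decrease under channels.

Take $\Theta=[-\ell,\ell]$. Multiply the fidelity of the pair $(\ell-1,\ell)$ by the affinity of the pair $(-\ell,1-\ell)$. For one draw with random $s$, Cauchy--Schwarz bounds this product below by $e^{-3/2}$. By (c), the same bound holds asymptotically for parallel strategies. A design can instead spend $1/\ell$ to learn the sign of $\theta$, and then choose $s$ near $0$ or $1$. Its product approaches $e^{-7/4}$ as $\ell\to\infty$. So for large $\ell$, adaptive strategies have limits which parallel ones cannot approach.
\end{ex}

\subsection{From the channel to a Gaussian state: $T_n$}\label{sT}

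By \eqref{scale} and \eqref{lip}, it suffices to prove (a) for $\Tr\Sigma=1$ and arbitrary balls $\Theta$. Choose selfadjoint representatives $L_x$ of $x\in\mathcal X_\Sigma$, linear in $x$. After subtracting scalars we may assume $\langle\Omega,L_x\Omega\rangle=0$. Then
\[
L_x\Omega=x+Vv_x,\qquad v_x\in A\otimes R,\qquad v_x\perp\Sigma^{1/2}.
\]
Fix $\kappa>0$. The strategy has four stages.
\begin{enumerate}
\item Prepare a pointer in $L^2(\mathcal X_\Sigma)$ with normalised wave function $\varphi(x)\propto e^{-\kappa|x|^2}$.
\item Coherently controlled on $x$, prepare $n$ copies of
$\chi_x=(\Sigma^{1/2}-iv_x/\sqrt n)\big/\sqrt{1+|v_x|^2/n}$.
\item Send the $n$ systems $A$ through the channel. Controlled on $x$, apply $e^{iL_x/\sqrt n}$ to each pair $B\otimes R$.
\item Keep only the pointer, restricted to the algebra generated by
\[
(\widetilde W(w)\psi)(x)=e^{-i\im\langle x,w\rangle}\psi(x+w),\qquad w\in\mathcal X_\Sigma .
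\]
\end{enumerate}
The $\widetilde W(w)$ form a Weyl system for $\im\langle\cdot,\cdot\rangle$, and on the kernel of this form they are translations. By (F1), the last stage is a channel whose output is a normal state on $\mathcal M_\Sigma$.

\subsection{From Gaussian states to the channel: $S_n$}\label{sS}

\paragraph{Loading a reservoir.}
Fix a complex basis $D_1,\dots,D_q$ of $\mathcal D$. For an operator $X$ on $A$ define the $q\times q$ matrix
\[
Q(X)_{ab}=\Tr(XD_a^*D_b).
\]
The map $Q$ is positive and $Q(\one)$ is invertible. If $\Pi$ is the Hilbert--Schmidt projection onto $\mathcal S$, then $Q\circ\Pi=Q$ by Lemma \ref{gauge}. Let $\zeta(\theta,h)\in\mathbb C^q$ be the coordinate vector of $Z_\theta+ihV$.

\begin{lem}\label{load}
For every weight $\Sigma$ and $\delta>0$ there are a channel and a bounded set $H\subset\mathfrak h$ with the following property. For each $\theta\in\Theta$, the channel maps $\phi_\Sigma^\theta$ to within $\delta$ of a mixture of the coherent states
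\[
\ket{Q(\Sigma)^{1/2}\zeta(\theta,h)}\in\mathcal F(\mathbb C^q),\qquad h\in H.
\]
\end{lem}

We call the output of this channel a \emph{reservoir}. Together with it the simulator keeps two classical matrices, initially $G=Q(\Sigma)^{1/2}$ and $X=\Sigma$. The reservoir is meant to remain in the state $\ket{G\zeta}$, while $X$ records the unspent weight.

\paragraph{Answering one call.}
Fix a finite POVM $(M_y)$ which spans $\mathcal B(E)$. The operators $N_y=V^*M_yV$ span $\mathcal S$. Let $(\omega_y)$ be their canonical dual frame in the selfadjoint part of $\mathcal S$. Then
\begin{equation}\label{frame}
\sum_y\Tr(\omega_yY)N_y=Y\quad(Y\in\mathcal S),\qquad
\sum_y\Tr(\sigma N_y)\,\omega_y=\Pi\sigma\quad(\sigma\in\mathcal B(A)).
\end{equation}
Put $c=\max_y\|\omega_y\|_2$. With $\mathbf a$ the column of annihilation operators of the reservoir, define
\[
\Gamma_G=\sum_aD_a\otimes(G^{-1}\mathbf a)_a,\qquad
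U_G=\Big(V\otimes\one+\frac{\Gamma_G}{\sqrt n}\Big)\Big(\one+\frac{\Gamma_G^*\Gamma_G}n\Big)^{-1/2}.
\]
Here $\Gamma_G$ is closed from the domain of Schwartz vectors. Since $V^*\Gamma_G=0$, the operator $U_G$ is an isometry.

The simulator applies $U_G$ to the input and the reservoir, returns $B$, and measures $(M_y)$ on $E$. On outcome $y$ it makes the updates
\begin{equation}\label{update}
G\longmapsto G_y=G-\frac1{2n}(G^*)^{-1}Q(\omega_y),\qquad X\longmapsto X-\frac{\omega_y}n .
\end{equation}

\paragraph{The schedule.}
Fix $0<\eta<1$. Choose a finite $\eta$-net of the density matrices on $A$ in the norm $\|\cdot\|_2$, and integers $r,J\ge2$ such that
\begin{equation}\label{rJ}
d(c+1)\Big(\frac1r+\frac{4c^2}{\eta^2J}\Big)\le\eta^2 .
\end{equation}
The \emph{blocks of level} $i$ are the sets $\{t\in\mathbb N:(b-1)n/r^i<t\le bn/r^i\}$, $1\le b\le r^i$. They form nested partitions of $\{1,\dots,n\}$.

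The simulator chooses $j$ uniformly from $\{1,\dots,J\}$ and works with the $K=r^j$ blocks of level $j$. Let $\bar\omega_b$ be the average of $\omega_{y_t}$ over block $b$.
\begin{enumerate}
\item At the start of block $b$, choose $\hat\sigma_b$ in the net minimising $\|\Pi\hat\sigma_b-\bar\omega_{b-1}\|_2$, arbitrarily if $b=1$. Discard the old reservoir and load one of weight $(\hat\sigma_b+4\eta\one)/K$.
\item Before each call, check that
\begin{equation}\label{test}
Q(X)\ge\frac\eta K\,Q(\one).
\end{equation}
If this fails, discard the reservoir and load a \emph{reserve} of weight $(c+1)\one/K$ for the rest of the block.
\end{enumerate}
A reserve always has $X\ge(1/K-c/n)\one$, so it passes \eqref{test} for large $n$. There are thus at most $k=2r^J$ draws, with weights in a finite set independent of $n$. For each of them we use Lemma \ref{load} with $\delta=\eta/k$.

Equation \eqref{update} gives $G_y^*G_y\ge G^*G-Q(\omega_y)/n$, so $G^*G\ge Q(X)$ at all times. By \eqref{test}, $G^{-1}$ is bounded at every call. Each update therefore changes $G$ by $O(1/n)$. It follows that all matrices $G$ used in calls lie in a compact subset of $GL_q(\mathbb C)$ independent of $n$.

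This simulator may cost more than one. We correct its budget in Section \ref{sb}.

\section{Main steps of the proof}\label{s5}

Remainders as $n\to\infty$ are uniform in $\theta\in\Theta$ and in the strategy, with all other choices fixed. Constants in $O(\eta)$ and $O(\eta^2)$ depend only on the model and on $\Theta$.

\subsection{Convergence of $T_n$}

\begin{lem}\label{pointer}
Let $z=Z_\theta\Sigma^{1/2}$. After stage 3 of Section \ref{sT}, the state of the pointer converges in trace norm, uniformly on $\Theta$, to the density operator with kernel
\[
\varphi(x)\varphi(x')\bra zW(x')^*W(x)\ket z .
\]
\end{lem}

In the limiting state, the expectation of $\widetilde W(w)$ is
\[
\int\varphi(x)\varphi(x+w)e^{-i\im\langle x,w\rangle}\bra zW(x)^*W(x+w)\ket z\,dx
=e^{-\kappa|w|^2/2}\,\phi_\Sigma^\theta(W(w)).
\]
By \eqref{coh}, this describes the restriction to $\mathcal M_\Sigma$ of a mixture of states $\ket{z+\xi}$, with $\xi$ centred Gaussian and $\mathbb E|\xi|^2=O(\kappa)$. By \eqref{lip}, its distance from $\phi_\Sigma^\theta$ is $O(\sqrt\kappa)$. Letting $\kappa$ tend to zero slowly enough proves Theorem \ref{main}(a).

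\subsection{Accuracy of $S_n$}\label{sa}

The next lemma is the central estimate. It says that the update \eqref{update} cancels the effect of a call on the reservoir to order $1/n$.

\begin{lem}\label{step}
Let $\zeta=\zeta(\theta,h)$. Uniformly for bounded $(\theta,h)$ and for $G$ in a compact subset of $GL_q(\mathbb C)$,
\[
\Big\|U_G^*\sum_yM_yV_{n,\theta,h}\otimes\ket{G_y\zeta}-\one_A\otimes\ket{G\zeta}\Big\|=o(1/n).
\]
The norm is that of operators from $A$ to $A\otimes\mathcal F(\mathbb C^q)$.
\end{lem}

Fix $\theta$ and a strategy $\mathsf P$. Replace every newly loaded reservoir by the mixture in Lemma \ref{load}. This changes the final state, including the classical record, by at most $k\delta=\eta$. We may sample the mixing variables $h$ in advance, independently for each draw number and each possible weight. Condition on them and on $j$. Every reservoir is now loaded in a pure coherent state.

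Dilate all operations of $\mathsf P$ to isometries. Represent each measurement on $E$ by the isometry $\sum_y\ket y\otimes M_y^{1/2}$, and retain all discarded systems. The joint state is then a unit vector $\Psi$.

We compare it with the vector $\Psi'$ of an \emph{ideal process}. This process uses the same strategy, loading and schedule, but answers a call by
\[
\psi\otimes\ket{G\zeta}\longmapsto\sum_y\ket y\otimes M_y^{1/2}V_{n,\theta,h}\psi\otimes\ket{G_y\zeta},
\]
where $h$ belongs to the current reservoir. In the ideal process, the reservoir is exactly in the state $\ket{G\zeta}$ given the record.

Between calls the two processes undergo the same isometry, which preserves $\langle\Psi,\Psi'\rangle$. Let $\mathcal U$ be the isometry by which the simulator answers a call, controlled on the record. The bound of Lemma \ref{step} survives tensoring with an identity and taking a direct sum over records. Hence $\|\mathcal U^*\Psi'_{\rm after}-\Psi'_{\rm before}\|=o(1/n)$, and
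\[
\langle\Psi_{\rm after},\Psi'_{\rm after}\rangle
=\langle\Psi_{\rm before},\mathcal U^*\Psi'_{\rm after}\rangle
=\langle\Psi_{\rm before},\Psi'_{\rm before}\rangle+o(1/n).
\]
After $n$ calls the overlap is $1+o(1)$. The two final vectors therefore differ by $o(1)$.

The ideal process applies the true isometry $V_{\theta/\sqrt n}$ at each call. Its other operations involve only the environments, the record and the reservoirs, which $\mathsf P$ never touches. These operations can all be postponed until $\mathsf P$ has finished. The final state of the strategy is thus exactly $\mathsf P[\N_{\theta/\sqrt n}]$, whatever the values of $j$ and the variables $h$. Averaging over them, we find that the simulator has error at most $\eta+o(1)$. The law of its record is also within $\eta+o(1)$ of the ideal one.

\subsection{The budget}\label{sb}

Let $F$ be the fraction of blocks in which a reserve is loaded. The total cost is
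\[
1+4d\eta+d(c+1)F .
\]

\begin{lem}\label{reserve}
In the ideal process, with the expectation including the choice of $j$,
\[
\mathbb EF\le\frac1r+\frac{4c^2}{\eta^2J}+o(1).
\]
\end{lem}

Put $\lambda=1+(4d+1)\eta$. By \eqref{rJ} and Markov's inequality, the cost exceeds $\lambda$ with probability at most $\eta+o(1)$ in the ideal process. For the simulator this probability is at most $2\eta+o(1)$. Modify the simulator so that, instead of exceeding $\lambda$, it stops drawing and returns fixed states. It now has budget $\lambda$ and error $O(\eta)+o(1)$.

Next, replace every draw of weight $\Sigma$ by one of weight $\Sigma/\lambda$, leaving all other operations unchanged. The resulting simulator $S_n$ has budget one. By \eqref{scale}, at parameter $\theta$ it behaves as the previous simulator does at $\theta'=\theta/\sqrt\lambda\in\Theta$.

It remains to compare the channels at $\theta$ and $\theta'$. Inserting $VV^*+(\one-VV^*)$ and using \eqref{exp}, we get
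\[
V_{n,\theta,0}^*V_{n,\theta',0}=\one-\frac{(1-\lambda^{-1/2})^2}{2n}Z_\theta^*Z_\theta+o(1/n).
\]
Run a dilated strategy with each of these two isometries. Every call changes the overlap of the two vectors by $O(\eta^2/n)+o(1/n)$. Hence
\[
\big\|\mathsf P[\N_{\theta/\sqrt n}]-\mathsf P[\N_{\theta'/\sqrt n}]\big\|_1=O(\eta)+o(1).
\]
The total error of $S_n$ is $O(\eta)+o(1)$. Taking $\eta$ to be a small multiple of $\epsilon$ proves Theorem \ref{main}(b). Part (c) uses a simpler schedule and is proved in Section \ref{spar}.

\section{Technical proofs}\label{s6}

\subsection{Proof of Lemma \ref{gauge} on the choice of dilation}

Assumption (A2) says that $V_\vartheta^*gV_{\vartheta'}\in\mathcal S$ for all $g\in\mathcal B(E)$. By taking difference quotients, the same holds when either or both isometries are replaced by derivatives at $0$.

Fix a linear right inverse of the map $g\mapsto V^*gV$ from the selfadjoint operators on $E$ onto those in $\mathcal S$. The operator $iV^*\dot V(\theta)$ is selfadjoint and belongs to $\mathcal S$. Let $k_\theta$ be its image under the right inverse. Then $V^*Z_\theta=0$, and the assertions about $\mathcal D$ follow.

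Put $V'=e^{i(k_\theta+h)/\sqrt n}V_{\theta/\sqrt n}=V+Z/\sqrt n+o(n^{-1/2})$. The operator $V^*V'$ belongs to $\mathcal S$ and equals $\one+o(n^{-1/2})$. Its imaginary part is therefore $V^*gV$ for a selfadjoint $g=o(n^{-1/2})$. Set $V''=V_{n,\theta,h}=e^{-ig}V'$. The first expansion in \eqref{exp} holds, and
\[
V^*V''=V^*V'-iV^*gV+o(1/n)
\]
has imaginary part $o(1/n)$. Since $V$ and $V''$ are isometries, its real part is
\[
\one-\tfrac12(V''-V)^*(V''-V)=\one-\frac{Z^*Z}{2n}+o(1/n).
\]
This is the second expansion. \qed

\subsection{Proof of Lemma \ref{fock} on the Fock representation}

Since $\Sigma$ is invertible, the vectors $Y\Omega$ with $Y$ acting on $R$ fill the range of the projection $VV^*$. For such $Y$, definition \eqref{cov} gives
\[
\langle Y\Omega,(L-Y_L)\Omega\rangle=\Tr[Y^*(L-Y_L)\rho]=0 .
\]
Thus $x_L:=(\one-VV^*)L\Omega$ equals $(L-Y_L)\Omega$, and $\langle x_L,x_{L'}\rangle=C_\Sigma(L,L')$. The term $ik_\theta V$ does not contribute to $\dot\rho$, and $V^*Z_\theta=0$. Therefore
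\[
\Tr[L\dot\rho(\theta)]=2\re\langle x_L,Z_\theta\Sigma^{1/2}\rangle .
\]
Comparison with \eqref{coh} identifies the state. The algebra generated on Fock space is a copy of $\mathcal M_\Sigma$, because linearly independent commuting fields have joint Lebesgue spectrum.

It remains to identify the space of vectors $x_L$. Regard $\Omega$ and $z\in\mathcal K$ as matrices with rows indexed by $B\otimes R$ and columns by $E$. Then $\re\langle x_L,z\rangle=0$ for all $L$ if and only if
\[
z\Omega^*+\Omega z^*=0 .
\]
The columns $K_a\Sigma^{1/2}$ of $\Omega$ are independent by (A1). Multiplying on the right by $\Omega(\Omega^*\Omega)^{-1}$ shows that $z=\Omega m$ for some matrix $m$. The equation then reduces to $m+m^*=0$. In the original notation, its solutions are $z=ih\Omega$ with $h$ selfadjoint on $E$. Such a vector lies in $\mathcal K$ exactly when $h\in\mathfrak h$. \qed

\subsection{Proof of Lemma \ref{load} on loading}

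Decompose $x\in\mathcal K$ as $x_1+x_2$, with $x_1\in\mathcal X_\Sigma$ and $x_2\in\mathcal Z_\Sigma$. For $0<\kappa\le1$ put
\[
s(x,x')=\im\langle x,x'\rangle-\im\langle x_1,x_1'\rangle,\qquad
b(x)=\kappa|x_1|^2+\frac4\kappa|x_2|^2 .
\]
Then
\[
|s(x,x')|\le|x_1||x_2'|+|x_2||x_1'|+|x_2||x_2'|\le\Big(\frac12+\frac\kappa4\Big)\sqrt{b(x)b(x')}.
\]
Let $W'$ be the Weyl system given by (F2). The unitaries $W(x_1)\otimes W'(x)$ form a Weyl system for the nondegenerate form $\im\langle\cdot,\cdot\rangle$ on $\mathcal K$. By (F1), they define a normal representation of $\mathcal B(\mathcal F(\mathcal K))$. Adjoining the vector state of (F2) and restricting to this representation is a channel.

With $z=Z_\theta\Sigma^{1/2}$, the image of $\phi_\Sigma^\theta$ has characteristic function
\[
\exp\Big(2i\re\langle x,z_1\rangle-\tfrac12|x|^2-\tfrac\kappa2|x_1|^2-\tfrac12\big(\tfrac4\kappa-1\big)|x_2|^2\Big).
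\]
It is thus the mixture of the states $\ket{z_1+\xi_1+\xi_2}$, for independent centred Gaussian vectors $\xi_1\in\mathcal X_\Sigma$ and $\xi_2\in\mathcal Z_\Sigma$ with $\mathbb E|\xi_1|^2=O(\kappa)$. For small $\kappa$, removing $\xi_1$ costs at most $\delta/2$, by \eqref{lip}. Conditioning $\xi_2$ on a sufficiently large ball costs at most another $\delta/2$.

The remaining displacements are $z+(\xi_2-z_2)=(Z_\theta+ihV)\Sigma^{1/2}$, with $h$ in a bounded subset of $\mathfrak h$ independent of $\theta\in\Theta$. They lie in the complex subspace $\mathcal D\Sigma^{1/2}$. Discard the other modes, and identify this subspace with $\mathbb C^q$ through the unitary $\sum_a\zeta_aD_a\Sigma^{1/2}\mapsto Q(\Sigma)^{1/2}\zeta$. \qed

\subsection{Proof of Lemma \ref{pointer} on the pointer}

We may compute with the dilation $V'=V_{n,\theta,0}$. The pointer has kernel $\varphi(x)\varphi(x')\langle\xi_{x'},\xi_x\rangle^n$, where
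\[
\xi_x=e^{iL_x/\sqrt n}V'\chi_x=\Omega+\frac{z+ix}{\sqrt n}+o(n^{-1/2}).
\]
The terms containing $v_x$ have cancelled. By \eqref{exp} and $\langle\Omega,L_x\Omega\rangle=0$,
\begin{align*}
\langle\Omega,V'\chi_x\rangle&=1-\frac{|v_x|^2+|z|^2}{2n}+o(1/n),\\
\frac i{\sqrt n}\langle L_x\Omega,V'\chi_x\rangle&=\frac{i\langle x,z\rangle+|v_x|^2}n+o(1/n),\\
-\frac1{2n}\langle L_x^2\Omega,V'\chi_x\rangle&=-\frac{|x|^2+|v_x|^2}{2n}+o(1/n).
\end{align*}
Adding the three lines gives
\[
\langle\Omega,\xi_x\rangle=1+\frac1n\Big(i\re\langle x,z\rangle-\tfrac12|z+ix|^2\Big)+o(1/n).
\]
Since $z+ix\perp\Omega$, we also have
\[
\langle\xi_{x'},\xi_x\rangle=\langle\xi_{x'},\Omega\rangle\langle\Omega,\xi_x\rangle+\frac1n\langle z+ix',z+ix\rangle+o(1/n).
\]
By \eqref{coh}, the $n$th power converges to $\bra zW(x')^*W(x)\ket z$. For fixed $x,x'$ the convergence is uniform in $\theta$.

The kernels are dominated by $\varphi(x)\varphi(x')$. Along any sequence $\theta_n\to\theta$ they therefore converge in Hilbert--Schmidt norm, and hence in trace norm by (F3). The limit is continuous in $\theta$ by \eqref{lip}. Compactness of $\Theta$ gives uniformity. \qed

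\subsection{Proof of Lemma \ref{step} on a single call}

Write $\Gamma=\Gamma_G$, $V'=V_{n,\theta,h}$, $Z=\sum_a\zeta_aD_a$ and $w=G\zeta$. As $A$ is finite dimensional, it suffices to estimate the action on unit vectors $\psi\in A$. Put $\Psi=\psi\otimes\ket w$, so that $\Gamma\Psi=Z\Psi$. Any fixed polynomial in creation and annihilation operators, applied to $\ket w$, gives a vector of bounded norm for bounded $w$. This makes the following remainders uniform.

By \eqref{exp} and $\Gamma^*V=0$,
\[
\Big(V^*+\frac{\Gamma^*}{\sqrt n}\Big)V'\Psi=\Psi+\frac1n\Big(\Gamma^*Z-\tfrac12Z^*Z\Big)\Psi+o(1/n).
\]
Apply the contraction $(\one+\Gamma^*\Gamma/n)^{-1/2}$. Using $|(1+t)^{-1/2}-1+t/2|\le t^2$ for $t\ge0$, and $\Gamma^*\Gamma\Psi=\Gamma^*Z\Psi$, we obtain
\begin{equation}\label{first}
U_G^*V'\Psi=\Psi+\frac1{2n}(\Gamma^*Z-Z^*Z)\Psi+o(1/n).
\end{equation}

The derivative of $\ket w$ in a direction $v$ is $(\mathbf a^*(v)-\re\langle w,v\rangle)\ket w$. Hence \eqref{update} gives
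\[
\ket{G_y\zeta}-\ket w=-\frac1{2n}B_y\ket w+O(n^{-2}),\qquad
B_y=\mathbf a^*\big((G^*)^{-1}Q(\omega_y)\zeta\big)-\zeta^*Q(\omega_y)\zeta .
\]
Since $D_a^*D_b\in\mathcal S$, the first identity in \eqref{frame} yields $\sum_yQ(\omega_y)_{ab}N_y=D_a^*D_b$. It follows that
\[
\sum_yN_y\otimes B_y=\Gamma^*Z-Z^*Z .
\]
On the vectors $M_yV'\psi\otimes B_y\ket w$, the operator $U_G^*$ acts as $V^*$ up to $O(n^{-1/2})$. Also $V^*M_yV'=N_y+O(n^{-1/2})$. Thus
\begin{equation}\label{second}
U_G^*\sum_yM_yV'\psi\otimes\big(\ket{G_y\zeta}-\ket w\big)=-\frac1{2n}(\Gamma^*Z-Z^*Z)\Psi+O(n^{-3/2}).
\end{equation}
Add \eqref{first} and \eqref{second}, and use $\sum_yM_y=\one$. \qed

\subsection{Proof of Lemma \ref{reserve} on predicting the inputs}\label{spred}

Until the last step, condition on $j$ and on the variables $h$.

\emph{Step 1: a reserve is needed only if the block average changes.}
Let $\sigma_t$ be the state of the $t$th input given $y_1,\dots,y_{t-1}$. The conditional probability of outcome $y$ is $\Tr(\sigma_tN_y)+O(n^{-1/2})$. By \eqref{frame}, the conditional mean of $\omega_{y_t}$ is $\Pi\sigma_t+O(n^{-1/2})$. Doob's inequality shows that, with probability $1-o(1)$,
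\begin{equation}\label{doob}
\max_{t\le n}\Big\|\sum_{s\le t}(\omega_{y_s}-\Pi\sigma_s)\Big\|_2\le n^{2/3}.
\end{equation}
On this event, each block average is within $o(1)$ of the image of a density matrix under $\Pi$. Hence $\|\Pi\hat\sigma_b-\bar\omega_{b-1}\|_2\le\eta+o(1)$ for $b\ge2$.

Suppose that $\|\bar\omega_b-\bar\omega_{b-1}\|_2\le\eta$, and let $I$ be block $b$. If no reserve has yet been loaded in $I$, then before call $t\in I$ we have
\[
X=\frac{\hat\sigma_b+4\eta\one}K-\frac{|I|}n\,\bar\omega_b+\frac1n\sum_{s\in I,\ s\ge t}\omega_{y_s}.
\]
By \eqref{doob}, the last term is within $o(1)$ of the image of a positive matrix under $\Pi$. Recall that $Q=Q\circ\Pi$ is positive, so that $Q(Y)\ge-\|Y\|_2Q(\one)$ for selfadjoint $Y$. Since $|I|/n=1/K+O(1/n)$, we get
\[
Q(X)\ge\frac{2\eta-o(1)}K\,Q(\one).
\]
For large $n$, the test \eqref{test} is therefore passed throughout the block.

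\emph{Step 2: changes are controlled by a telescoping quantity.}
For any block $I$, let $\bar\omega_I$ be the average of $\omega_{y_t}$ over $I$. Put
\[
\mathcal E_i=\sum_{I\text{ of level }i}\frac{|I|}n\|\bar\omega_I\|_2^2\in[0,c^2].
\]
If $I^+$ denotes the block of level $j-1$ containing $I$, Pythagoras' theorem gives
\[
\mathcal E_j-\mathcal E_{j-1}=\sum_{I\text{ of level }j}\frac{|I|}n\|\bar\omega_I-\bar\omega_{I^+}\|_2^2 .
\]
A fraction $1/r$ of the blocks come first in their parent. Every other block $I$ has the same parent as its predecessor $I'$, and then
\[
\|\bar\omega_I-\bar\omega_{I'}\|_2^2\le2\|\bar\omega_I-\bar\omega_{I^+}\|_2^2+2\|\bar\omega_{I'}-\bar\omega_{I^+}\|_2^2 .
\]
Together with Step 1, this shows that on the event \eqref{doob}
\begin{equation}\label{Fb}
F\le\frac1r+\frac4{\eta^2}(\mathcal E_j-\mathcal E_{j-1})+o(1).
\end{equation}

\emph{Step 3: the means of $\mathcal E_i$ hardly depend on $j$.}
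This needs proof, because the law of the record does depend on $j$. Let $\varrho$ be the state of $E^{\otimes n}$ when $\mathsf P$ is run with $V_{\theta/\sqrt n}$. It is independent of $j$ and of the variables $h$. The ideal record is obtained by measuring the factors of $\varrho$ in order, with POVMs $(u_t^*M_yu_t)$. Here $u_t=\one+O(n^{-1/2})$ depends on the earlier outcomes.

Fix $s<t$. Replacing the $t$th POVM by $(M_y)$ changes the law of $(y_s,y_t)$ by $O(n^{-1/2})$. The outcomes strictly between $s$ and $t$ can now be summed out. Next replace the $s$th POVM by $(M_y)$, at the same cost, and sum out the earlier outcomes. We conclude that
\begin{equation}\label{two}
\mathbb E\Tr(\omega_{y_s}\omega_{y_t})=\mathbb E_0\Tr(\omega_{y_s}\omega_{y_t})+O(n^{-1/2}),
\end{equation}
where $\mathbb E_0$ refers to the product measurement $M^{\otimes n}$ on $\varrho$. The same holds for $s=t$.

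Each $\mathcal E_i$ is a fixed convex combination of the products $\Tr(\omega_{y_s}\omega_{y_t})$. Its conditional mean is therefore $\mathbb E_0\mathcal E_i+O(n^{-1/2})$. Take expectations in \eqref{Fb} and average over $j$. The sum telescopes, and
\[
\mathbb EF\le\frac1r+\frac4{\eta^2J}\,\mathbb E_0(\mathcal E_J-\mathcal E_0)+o(1)
\le\frac1r+\frac{4c^2}{\eta^2J}+o(1).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{main}(c) on parallel use}\label{spar}

Apply a uniformly random permutation to the inputs, and undo it on the outputs. This does not change $\N^{\otimes n}$. In between, answer the calls as in Section \ref{sS}, but with two blocks.

The first block has $\lfloor\eta^2n\rfloor$ calls and uses the weight $(c+1)\eta^2\one$, so that $X\ge\eta^2\one$ throughout. The second block contains the remaining calls. It uses the weight $\hat\sigma+4\eta\one$, with $\hat\sigma$ chosen from $\bar\omega_1$ as before. In this block we apply the test \eqref{test} and the reserve rule with $K=1$. The argument of Section \ref{sa} applies unchanged.

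Regard the permutation as part of the strategy. The state $\varrho$ is then permutation invariant, so the outcomes of the product measurement are exchangeable. By \eqref{two}, in the ideal process
\[
\mathbb E\|\bar\omega_1-\bar\omega_2\|_2^2=o(1).
\]
Step 1 of Section \ref{spred} now shows that the reserve is needed with probability $o(1)$. The only change is that $|I|/n\to1-\eta^2$, which leaves an additional positive term $\eta^2\hat\sigma$ in $X$. We may thus return fixed states instead of loading the reserve, at a cost of $O(\eta)+o(1)$.

By Lemma \ref{fock} and \eqref{lip}, the first draw is within $O(\eta)$ of its value at $\theta=0$. Replace it by that known state. A single draw remains, of cost $\lambda=1+4d\eta$, and everything before it is an instrument independent of $\theta$. Divide its weight by $\lambda$, as in Section \ref{sb}. The total error is $O(\eta)+o(1)$, uniformly over input states and reference systems. \qed

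\end{document}
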